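# A CONSISTENCY THRESHOLD FOR BAYESIAN DENSITY REGRESSION WITH FUNCTIONAL DATA ON A GRID

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Functional data are often recorded on a fixed grid, yet a popular Bayesian method estimates the curves by treating predictors and outcomes as jointly random. We study when this is valid for the nested Dirichlet process mixture of Gaussians with a conjugate base measure and fixed hyperparameters. Outcomes are scalar and bounded, with bounded and equicontinuous conditional densities. Suppose there are $n$ observations in total on a regular grid with $m$ levels per predictor. For any number of predictors, the method is consistent as $m\to\infty$ if $n/m^3$ stays below a constant, while for large $n/m^3$ it forces most curves into a bounded number of clusters, however different they are. For one predictor, a growing number of curves and a prior centered within the domain, the transition is sharp. It occurs when $n/m^3$ equals $\lambda_*$ times the prior scale of the predictor, where $17<\lambda_*\le 2\pi e<17.08$. For one predictor and $n\gg m^3\log^2 n$, the posterior of every curve returns to its prior on all but a vanishing part of the domain. An explicit adjustment of the base measure restores consistency for any number of curves and replicates.

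*Key words and phrases.* Density regression; Fixed design; Functional clustering; Nested Dirichlet process; Phase transition; Posterior consistency.

## 1. INTRODUCTION

A regression function can be estimated by fitting a density to predictors and outcomes together and then conditioning. Müller et al. (1996) carried this out with a Dirichlet process mixture of Gaussians. Rodríguez, Dunson and Gelfand (2009), henceforth RDG, extended the construction to collections of curves, using the nested Dirichlet process (Rodríguez et al., 2008) to pool similar curves. Their consistency arguments assume that the predictors are drawn from a continuous distribution. In the experiments that motivate the model, however, depths, doses and times are set by the experimenter and are often shared by the curves. RDG anticipated that replicated designs might give unstable estimates away from the design points (their Remark 2), and left the matter there. In this paper we ask how much information the model can pool on a grid before it stops working.

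Related theory falls into three groups. For joint models with random predictors, consistency has been studied by Hannah et al. (2011) and Norets and Pelenis (2012), and the underlying density estimation problem by Canale and De Blasi (2017), among others. For fixed designs there is a general theory (Ghosal and van der Vaart, 2007), but it concerns likelihoods that condition on the predictors. A third group of papers identifies difficulties. Wade et al. (2014) show that numerous predictors can dominate the partition in a joint model, and the survey of Wade et al. (2023) cautions against using such models with fixed predictors. Fernández and Steel (1999) show that ties can destroy the posterior in continuous models. Camerlenghi et al. (2019) show that the nested process identifies two distributions once they share an atom. We know of no result that decides consistency of the joint approach on a grid.

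We show that the answer depends on $n/m^3$, where $n$ is the total sample size and $m$ is the number of levels per predictor. To see why, consider a component of width $\sigma<1/m$ placed on one level of one predictor. It raises the log likelihood of the design by about $(n/m)\log\{1/(m\sigma)\}$, at a prior cost of about $\psi/(2\sigma^2)$, where $\psi$ is a prior scale. This pays once $n/m^3$ is a large multiple of $\psi$. From then on the model is rewarded for pooling curves regardless of their shapes.

Our results assume fixed hyperparameters and scalar, bounded outcomes with bounded densities.

- If the conditional densities are equicontinuous and $m\to\infty$, the model is consistent when $\limsup n/m^3<\lambda_*\psi$ (Theorem 1). Adding $n/(17m^3)$ to the prior scale removes this restriction (Corollary 1).
- When $n/m^3$ is large, most curves are forced into a bounded number of clusters (Theorem 2). With four or more predictors, this causes inconsistency for a fixed number of surfaces without any replication (Corollary 2).
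- For one predictor, a growing number of curves and a prior centered within the domain, the constant $\lambda_*\psi$ is exact (Theorem 3).
- For one predictor and $n\gg m^3\log^2n$, the posterior away from the grid returns to the prior (Theorem 4). This confirms the suspicion of RDG in a strong form, and also covers the single-curve model.

The main tool is an inequality for Gaussian mixtures evaluated on the integers. We combine it with the standard partition formulas of Antoniak (1974) and Lo (1984), and with the idea of Barron (1988) that events of exponentially small probability under the Bayesian joint law can be discarded under the true law.

Section 2 describes the model and the design. Section 3 bounds the likelihood of the design. Section 4 proves the main results. Section 5 considers the setting of the oceanographic example of RDG, and Section 6 discusses what remains open.

## 2. NESTED MIXTURES FOR CURVES ON A GRID

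**2.1. The model.** Write $z=(x,y)\in\mathbb R^p\times\mathbb R$, and let $\phi_\theta$ be the Gaussian density with parameter $\theta=(\mu,\Sigma)$. A superscript $x$ indicates that the outcomes have been integrated out. If observation $l$ belongs to curve $j\in\{1,\dots,J\}$, the model is
$$z_l\mid\theta_l\sim\phi_{\theta_l},\qquad \theta_l\mid H_j\sim H_j,\qquad \{H_1,\dots,H_J\}\sim \mathrm{nDP}(\alpha,\beta,H_0).$$
That is, the curves are partitioned into *clusters* $S$ with probability $\prod_S\alpha(|S|-1)!/\alpha^{(J)}$, where $\alpha^{(J)}$ is the rising factorial, and each cluster receives an independent draw from $\mathrm{DP}(\beta H_0)$. Ties among the $\theta_l$ divide the observations of a cluster into *blocks*. The case $J=1$ is the single-curve model.

Under $H_0$, $\Sigma^{-1}$ is Wishart with $\nu>p$ degrees of freedom and scale $\Psi^{-1}$, and $\mu\mid\Sigma\sim \mathrm N(\mu_0,\Sigma/\kappa)$. In the notation of RDG, $\Psi=\nu_0\Sigma_0$. We let $\psi$ be the smallest eigenvalue of $\Psi_{xx}$. Hyperparameters are fixed unless otherwise stated. Appendix A collects the conjugate formulas.

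Put $g_j(x,y)=\int\phi_\theta(x,y)H_j(d\theta)$, $g_j(x)=\int g_j(x,y)\,dy$ and $u_j(x)=\int y\,g_j(x,y)\,dy$. The random regression function and the estimate proposed by RDG are
$$f_j(x)=\frac{u_j(x)}{g_j(x)},\qquad \hat f_j(x)=\frac{E\{u_j(x)\mid\text{data}\}}{E\{g_j(x)\mid\text{data}\}}.$$

**2.2. The sampling scheme.** Each curve is observed $r$ times at each point of
$$\mathcal G=\{(i-\tfrac12)/m:\ i=1,\dots,m\}^p .$$
There are $N=Jr$ observations per grid point and $n=Nm^p$ in total. The observations of a cluster $S$ form a set $A_S$ of size $n_S$. The outcomes are independent, with true densities $g_j^0(y\mid x)$ and means $f_j^0(x)$, which may change with $n$. We use two conditions.

**(A)** For a fixed $B$, every $g_j^0(y\mid x)$ is at most $B$ and vanishes for $|y|>B$.

**(B)** The $g_j^0$ belong to a fixed uniformly equicontinuous family on $[0,1]^p\times\mathbb R$.

Let $\mathbb P$ and $\mathbb E$ refer to drawing the outcomes from their true law, and then all unobserved quantities from the posterior. We call the model *consistent* if $\mathbb E\mathcal L\to0$, where
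$$\mathcal L=\frac1J\sum_{j=1}^J\int_{[0,1]^p}\min\{1,|f_j(x)-f_j^0(x)|\}\,dx .$$

Let $Q$ be the finite measure obtained by multiplying the prior by $\prod_l\phi_{\theta_l}(x_l,y_l)\,dy_l$, with the $x_l$ held at the design. Its marginal density in the outcomes is the marginal likelihood $M_n(y)$. If $L_0(y)$ is their true density, then
$$d\mathbb P=\frac{L_0(y)}{M_n(y)}\,dQ. \tag{1}$$
Write $M(A)$ for the marginal likelihood of a set $A$ of observations under a single Dirichlet process mixture. The $Q$-mass of a partition into clusters is its prior probability times $\prod_S M^x(A_S)$.

Below, $c$ and $C$ are positive constants that do not depend on $m$, $J$ or $r$.

## 3. THE LIKELIHOOD OF THE DESIGN

**3.1. Gaussian mixtures on the integers.** Let $\varphi_\sigma$ be the $\mathrm N(0,\sigma^2)$ density. Define $\lambda_*$ as the largest $\lambda$ such that
$$\sum_{t=1}^k\{1+\log g(t)\}\le\sum_i\Big(w_i+\frac1{2\lambda\sigma_i^2}\Big) \tag{2}$$
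for all $k\ge1$ and all finite sums $g=\sum_iw_i\varphi_{\sigma_i}(\cdot-\mu_i)$ with $w_i>0$.

**Proposition 1.** $17<\lambda_*\le2\pi e$.

*Proof.* For the upper bound take $k=1$ and a single component with $w=\mu=1$ and $\sigma^2=1/(2\pi e)$.

For the lower bound, let $\ell(u)=u$ for $0\le u\le1$ and $\ell(u)=1+\log u$ for $u\ge1$. This function is concave and subadditive, and
$$1+\log u\le\ell(u)\le au-\log a\qquad(0<a\le1).$$
It therefore suffices to show that
$$\sum_{t\in\mathbb Z}\ell\{w\varphi_\sigma(t-\mu)\}\le w+0.0294/\sigma^2, \tag{3}$$
because $0.0294<1/34$. We may assume $0\le\mu\le1/2$. By Poisson summation, with $q=e^{-2\pi^2\sigma^2}$,
$$\Theta(\mu):=\sum_t\varphi_\sigma(t-\mu)=1+2\sum_{t\ge1}q^{t^2}\cos2\pi t\mu .$$
Let $D(\mu)=\{\Theta(\mu)-1\}/\varphi_\sigma(\mu)$. Its derivative has the sign of $F(\mu)-\mu$, where $F(\mu)=\sum_tt\,\varphi_\sigma(t-\mu)$. We claim that $F(\mu)\le\mu$.

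If $\sigma^2\le1/12$, then $\varphi_\sigma''$ decreases on $[1/2,\infty)$, so
$$F''(\mu)=\sum_{t\ge1}t\{\varphi_\sigma''(t-\mu)-\varphi_\sigma''(t+\mu)\}\ge0.$$
The claim follows from $F(0)=0$ and $F(1/2)=\Theta(1/2)/2\le1/2$.

If $\sigma^2\ge1/12$, then $\sum_{t\ge2}t^2q^{t^2-1}<0.03$. With $v=2\pi\mu\in[0,\pi]$, the bound $|\sin tv|\le t\sin v$ gives
$$\pi\{F(\mu)-\mu\}=\sum_{t\ge1}q^{t^2}(v\cos tv-4\pi^2\sigma^2t\sin tv)\le q\{v(\cos v+0.03)-3\sin v\}.$$
The right side is negative for $v\ge2\pi/3$. For smaller $v$ it is nonpositive, because $v\cos v\le\sin v$ and $0.03v\le\sin v$. This proves the claim, so $D(\mu)\le D(0)$.

Put $R=\sum_{t\ne0}\varphi_\sigma(t)<1$ and $a=1-D(0)=(1-R)/\varphi_\sigma(0)\in(0,1)$. Use $\ell(u)\le au-\log a$ at $t=0$, and $\ell(u)\le u$ elsewhere. The left side of (3) is then at most
$$-\log a+w\{\Theta(\mu)-D(0)\varphi_\sigma(\mu)\}\le w-\log a .$$

It remains to bound $-s\log a$, where $s=\sigma^2$. We have $D(0)=2\sqrt{2\pi s}\sum_{t\ge1}e^{-2\pi^2st^2}$. For $s\ge1/12$, both $D(0)$ and $sD(0)$ decrease, and hence so does $-s\log\{1-D(0)\}$. For $s\le1/12$ write
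$$-s\log a=-\tfrac s2\log(2\pi s)-s\log(1-R).$$
The first term has its maximum at $s=1/(2\pi e)<0.064$ and decreases afterwards. The second term increases. On $(0,0.064]$, $[0.064,0.072]$ and $[0.072,1/12]$, their sum is therefore at most $0.02928+0.00009$, $0.02916+0.00021$ and $0.02856+0.00058$, respectively. Each is below $0.0294$. $\square$

**3.2. Marginal likelihoods.** Let $\rho(\theta)=\operatorname{tr}\Sigma_{xx}^{-1}$. For $\tau\ge0$, define the prior expectation
$$M^x_\tau(A)=E\Big[\exp\Big\{\tau\sum_{\text{blocks}}\rho(\theta)\Big\}\prod_{l\in A}\phi^x_{\theta_l}(x_l)\Big],$$
so that $M_0^x=M^x$.

**Lemma 1.** *Suppose that $\prod_{l\in A}g(x_l)\le D\exp\{\tau'\sum_i\rho(\theta_i)\}$ for every finite mixture density $g=\sum_iw_i\phi^x_{\theta_i}$. If $\tau+\tau'\le(1-\zeta)\psi/2$ for some $\zeta\in(0,1)$, then $M_\tau^x(A)\le De^{C\sqrt{|A|}}$, where $C$ depends only on $\zeta,\nu,p,\beta$.*

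*Proof.* Let $k=|A|\geq1$. A partition with block sizes $k_1,\dots,k_K$ has prior probability $\beta^K\prod_i(k_i-1)!/\beta^{(k)}$. Label the blocks, divide by $K!$, replace $(k_i-1)!$ by $k_i!$, and extend the sum to all maps from $A$ to $\{1,\dots,K\}$. For $w$ uniform on the simplex,
$$\prod_ik_i!=k!\binom{k+K-1}{K-1}E\prod_iw_i^{k_i},$$
so the sum over maps produces $\prod_lg(x_l)$. The Wishart moment generating function gives $\int e^{(\tau+\tau')\rho}\,dH_0\le\zeta^{-p(\nu-1)/2}$. Hence
$$M^x_\tau(A)\le D\,\frac{k!}{\beta^{(k)}}\sum_{K=1}^k\frac{C^K}{K!}\binom{k+K-1}{K-1}\le D\,\frac k\beta\sum_{K\ge1}\frac{(2Ck)^K}{K!^2}.$$
The last sum is at most $\exp(2\sqrt{2Ck})$. $\square$

Define
$$\Lambda(u)=\max_{0\le i\le p}\big(u/m^{i+2}\big)^{i/2}.$$

**Proposition 2.** *Let $A$ consist of $k$ observations, equally many at each grid point.*

*(a) If $k/m^3\le(1-2\zeta)\lambda_*\psi$ with $0<\zeta<1/2$, then $M^x_{\zeta\psi/2}(A)\le e^{C\sqrt k}$.*

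*(b) For all $A'\subset A$ and $t\ge1$, $M^x(A')\le\{Ct\Lambda(k/\psi)\}^{|A'|}e^{k/t+C\sqrt k}$.*

*(c) If all $|y_l|\le B$, then $M(A)\ge\{c\Lambda(k)\}^k$.*

*The constants in (a) and (b) do not depend on $\Psi$.*

*Proof.* (a) Rescaling (2) shows that a univariate mixture of total mass $W$ satisfies
$$\sum_{i=1}^m\log g\{(i-\tfrac12)/m\}\le m\log W+\frac1{2\lambda_*m^2}\sum_i\sigma_i^{-2}.$$
Apply this to a $p$-variate mixture density along each of the $m^{p-1}$ grid lines parallel to the first axis. On such a line the precision of a component is $(\Sigma_{xx}^{-1})_{11}$, and $W$ is the marginal density of the other coordinates. Marginalization does not increase the remaining diagonal entries of a precision matrix. Induction on $p$ gives
$$\sum_{x\in\mathcal G}\log g(x)\le\frac{m^{p-3}}{2\lambda_*}\sum_i\rho(\theta_i).$$
Multiply by $k/m^p$, and apply Lemma 1 with $D=1$ and $\tau'=k/(2\lambda_*m^3)$.

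(b) Fix $\theta$. Let $\sigma_1^2\le\dots\le\sigma_p^2$ be the eigenvalues of $\Sigma_{xx}$, let $i$ of them be below $m^{-2}$, and put $\eta=2/(i+2)$. Tile space by boxes aligned with the eigenvectors, with sides $\min\{1,\max(\sigma_a,1/m)\}$. Each box contains at most $C\prod_{a>i}m\min(\sigma_a,1)$ grid points. The suprema of $(\phi_\theta^x)^\eta$ over the boxes that meet the unit cube sum to at most $C\prod_a\sigma_a^{-\eta}$. Thus
$$\sum_{x\in\mathcal G}\phi_\theta^x(x)^\eta\le Cm^{p-i}\sigma_1^{-i\eta}.$$
Note that $\ell(u)\le u^\eta/\eta$ and $i\eta=2(1-\eta)$. If $L$ is a large enough constant multiple of $\Lambda(k/\psi)$, then for every $w>0$,
$$\sum_{l\in A}\ell\Big\{\frac{w\phi^x_\theta(x_l)}L\Big\}\le\frac{Ck}{m^i}\Big(\frac w{L\sigma_1^{i}}\Big)^\eta\le(kw)^\eta\Big(\frac\psi{4\sigma_1^2}\Big)^{1-\eta}\le kw+\frac\psi4\rho(\theta).$$
Apply this to each component of a mixture density $g$, with its weight divided by $t$. Since $\ell$ is subadditive and $\ell(u)\ge\max(0,\log u)$,
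$$\sum_{l\in A'}\log\frac{g(x_l)}{tL}\le \frac kt+\frac\psi4\sum_i\rho(\theta_i).$$
Lemma 1 finishes the proof.

(c) Suppose that the first $i$ coordinates are constant on a block $b$. By (A.1), the corresponding diagonal entries of $\Psi_b$ are at most $C$, and the others are at most $C|b|$. Hadamard's inequality, (A.2) and Stirling's formula give
$$W(b)\ge\big(c|b|^{1+i/2}\big)^{|b|}. \tag{4}$$
Partition $A$ into $m^i$ blocks according to the first $i$ coordinates, and use $\beta^{(k)}\le(Ck)^k$. This partition contributes at least $\{c(k/m^{i+2})^{i/2}\}^k$ to $M(A)$. $\square$

## 4. POSTERIOR CONSISTENCY

**4.1. Below the threshold.** In this subsection we allow $\Psi_{xx}$ to be replaced by $\Psi_{xx}+s_mI$, and we write $\psi_m=\psi+s_m$. The original model has $s_m=0$.

**Theorem 1.** *Assume (A) and (B). Let $m\to\infty$, with $J$ and $r$ depending arbitrarily on $m$, and let $0\le s_m=o(n)$. If $\limsup n/(m^3\psi_m)<\lambda_*$, then*
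$$\mathbb E\,\frac1J\sum_j\int_{[0,1]^p}\big(|g_j(x)-1|+|u_j(x)-f_j^0(x)|\big)\,dx\to0. \tag{5}$$
*Consequently the model is consistent, and $\mathbb E\mathcal L\to0$ also holds with $\hat f_j$ in place of $f_j$.*

*Proof. Step 1: change of measure.* Fix $\epsilon>0$ and let $\mathcal K=[0,1]^p\times[-B,B]$. By the Arzelà–Ascoli theorem, there are finitely many continuous functions on $\mathcal K$, with integrals below $1+\epsilon$, such that each $g_j^0$ lies below one of them. Add a small constant to each, extend it continuously to have compact support, convolve it with a narrow Gaussian, and pass to a Riemann sum. This gives finitely many finite Gaussian mixture densities $G$ such that each $g_j^0$ is at most $(1+2\epsilon)G$ on $\mathcal K$ for one of them.

Cluster the curves according to this $G$. The partition has boundedly many clusters, so its prior probability is at least $C^{-J}$. By (A.4), the density of a cluster exceeds $(1-3\epsilon)G$ on $\mathcal K$ with prior probability at least $ce^{-Cs_m}$. Since $J+s_m=o(n)$ and $\epsilon$ is arbitrary, (1) gives $\mathbb P\le e^{o(n)}Q$. Events with exponentially small $Q$-mass can therefore be discarded.

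We have $\sum_S\sqrt{n_S}\le n/\sqrt m$. By Proposition 2(a) and Markov's inequality, the total mass of $Q$ is at most $e^{o(n)}$, and
$$\psi_m\sum_{\text{blocks}}\rho(\theta)=o_{\mathbb P}(n). \tag{6}$$

*Step 2: few observations have narrow components.* Choose $V=V_m\le m$ tending to infinity so slowly that (6) remains true when its left side is multiplied by $V^4$. Call $\theta$ *regular* if $\Sigma_{xx}\ge(V/m)^2I$ and $\Sigma_{yy}\le V$. Let $n_0$ be the number of observations with irregular $\theta_l$. We show that $n_0=o_{\mathbb P}(n)$.

Condition on the data and on a block $b$ of size $k$. Then $\Sigma_{yy}$ is distributed as $\Psi_{b,yy}/\chi^2_{\nu+k-p}$, with $\Psi_{b,yy}\le Ck$. It exceeds $V$ with probability at most $CV^{-1/2}$. Also, by (A.1), the expectation of $\sum_{l\in b}(z_l-\mu)'\Sigma^{-1}(z_l-\mu)$ is at most $(p+1)(\nu+k+1)$. So all but $o_{\mathbb P}(n)$ observations have $\Sigma_{yy}\le V$ and lie within Mahalanobis distance $V$ of their component mean.

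If the component is nevertheless irregular, these observations have predictors in a slab of half-width $V^2/m$. Such a slab holds at most $CV^2n/m$ observations. There are at most $(V/m)^2\sum\rho(\theta)$ such components. Together they account for at most $CV^4(n/m^3)\sum\rho(\theta)=o_{\mathbb P}(n)$ observations.

*Step 3: regular components vary slowly.* Fix $R\ge B$ and let $\chi(y)=\max\{-R,\min(y,R)\}$. Define
$$\bar g_j(x)=\int_{\text{regular}}\phi^x_\theta(x)H_j(d\theta),\qquad \bar u_j(x)=\int_{\text{regular}}\int\chi(y)\phi_\theta(x,y)\,dy\,H_j(d\theta).$$
Let $T=\lceil V^{1/4}\rceil$, and divide the cube into boxes $D$ with between $T$ and $2T$ grid cells on each side.

For regular $\theta$, the slope of the regression of $y$ on $x$ has norm at most $m/\sqrt V$, and for large $m$ each box has Mahalanobis diameter at most one. Hence, on $D$, the gradients of both integrands are bounded by $Cm/\sqrt V$ times the infimum over $D$ of the $\mathrm N(\mu_x,4\Sigma_{xx})$ density. Here $C$ depends on $R$. It follows that, uniformly in $H_j$,
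$$\sum_D|D|\,(\operatorname{osc}_D\bar g_j+\operatorname{osc}_D\bar u_j)\le CT/\sqrt V\to0. \tag{7}$$
Write $\bar g_l=\bar g_j(x_l)$ and $\bar u_l=\bar u_j(x_l)$ when $l$ belongs to curve $j$. By (7), $\sum_l\bar g_l\le n+o(n)$.

*Step 4: the density of the predictor.* Consider the event that $n_0\le\delta n$ and $\sum_{\text{regular}}\log\bar g_l\le-\epsilon n$. Fix the set $A'$ of irregular observations. Given the $H_j$, integrating the regular observations against $Q$ yields the factor $\prod_{l\notin A'}\bar g_l\le e^{-\epsilon n}$. Proposition 2(b), with $t=1/\delta$, bounds the contribution of $A'$, and here $\Lambda(n_S/\psi_m)\le C$. Summing over $A'$, the $Q$-mass of the event is at most
$$e^{-\epsilon n}(e/\delta)^{\delta n}(C/\delta)^{\delta n}e^{\delta n+o(n)}.$$
This is exponentially small for small $\delta$. Therefore
$$\tfrac12\sum_{\text{regular}}(1-\bar g_l)_+^2\le\sum_{\text{regular}}(\bar g_l-1-\log\bar g_l)=o_{\mathbb P}(n).$$
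Since $\sum_l\bar g_l\le n+o(n)$, we obtain $\sum_l|\bar g_l-1|=o_{\mathbb P}(n)$. By (7) and boundedness, $J^{-1}\sum_j\int|\bar g_j-1|\to0$ in mean. Since $g_j\ge\bar g_j$ and $\int g_j\le1$, the same holds for $g_j-\bar g_j$ and for $|g_j-1|$.

*Step 5: the regression function.* Put $\xi_l=\chi(y_l)-\bar u_l/\bar g_l$ if $\theta_l$ is regular, and $\xi_l=0$ otherwise. Under $Q$, normalized and conditioned on the $H_j$, these variables are independent, centered and bounded by $2R$. There are at most $n/T$ pairs $(j,D)$. Hoeffding's inequality and a union bound over signs give
$$Q\Big(\sum_{j,D}\Big|\sum_{l\in(j,D)}\xi_l\Big|>\epsilon n\Big)\le e^{o(n)}\,2^{n/T}e^{-\epsilon^2n/(8R^2)}.$$
So the double sum is $o_{\mathbb P}(n)$. Under $\mathbb P$ we also have
$$\sum_l|\xi_l-(y_l-\bar u_l)|\le2Rn_0+R\sum_l|\bar g_l-1|=o_{\mathbb P}(n)$$
and
$$\mathbb E\sum_{j,D}\Big|\sum_{l\in(j,D)}\{y_l-f_j^0(x_l)\}\Big|\le Bn/\sqrt T.$$
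Thus the box averages of $\bar u_j-f_j^0$ vanish on average. By (7), (B) and boundedness, $J^{-1}\sum_j\int|\bar u_j-f_j^0|\to0$ in mean.

Finally,
$$|u_j-\bar u_j|\le R(g_j-\bar g_j)+\int_{|y|>R}|y|\,g_j(x,y)\,dy.$$
The posterior mean of $g_j$ is a mixture of the Student densities $t_b$. For nonempty $b$, the $y$-marginal of $t_b$ has at least $\nu+1-p>1$ degrees of freedom, and bounded location and scale. Under $t_\emptyset$, the conditional law of $y$ given $x\in[0,1]^p$ has $\nu>1$ degrees of freedom, and bounded location and scale. So the expected integral of the last term over the cube tends to zero as $R\to\infty$, uniformly in $m$. This proves (5).

The remaining assertions follow from $\min(1,|u/g-f^0|)\le C(|g-1|+|u-f^0|)$, together with Jensen's inequality for $\hat f_j$. $\square$

**Corollary 1.** *Assume (A) and (B), and take $s_m=n/(17m^3)$. Then the model is consistent as $m\to\infty$, for every $p$ and all sequences $J$ and $r$.*

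*Proof.* Here $s_m=o(n)$ and $n/(m^3\psi_m)\le17<\lambda_*$. $\square$

*Remark 1.* The adjustment preserves conjugacy, so existing samplers apply unchanged.

**4.2. Above the threshold.** From now on $s_m=0$.

**Theorem 2.** *Assume (A). For every $\epsilon\in(0,1)$ there is $\delta>0$, depending only on $\epsilon$, $B$, $p$ and the hyperparameters, such that $n\ge m^3/\delta$ implies*
$$\mathbb P(\text{more than }\epsilon J\text{ curves lie in clusters of size at most }\delta J)\le2^{-n}.$$
*Outside this event, all but $\epsilon J$ curves share at most $1/\delta$ regression functions.*

*Proof.* A single cluster has prior probability at least $(1+\alpha)^{-J}$. Proposition 2(c) and (1) give $\mathbb P\le\{C/\Lambda(n)\}^nQ$. Proposition 2(b) with $t=1$ gives
$$M^x(A_S)\le\{C\Lambda(n_S)\}^{n_S}. \tag{8}$$
The event therefore has probability at most $C^n\{\Lambda(\delta n)/\Lambda(n)\}^{\epsilon n}$. Now $\Lambda(\delta n)\le\max\{1,\sqrt\delta\,\Lambda(n)\}$ and $\Lambda(n)\ge(n/m^3)^{1/2}\ge\delta^{-1/2}$. So the bound is at most $(C\delta^{\epsilon/2})^n$, and we take $\delta$ small. $\square$

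Call the truth a *parallel family* with $K$ levels if $g_j^0(y\mid x)=h(y-a_j)$, where $h$ is a fixed continuous, symmetric, compactly supported density and the $a_j$ cycle through $K$ fixed distinct values in $[0,1]$. These curves are constant, and they satisfy (A) and (B) with $B$ depending only on $h$.

Suppose that $J\ge K\ge4/\delta$ and that some cluster has more than $\delta J$ curves. Each level is taken by at most $2J/K\le\delta J/2$ curves. At every $x$, at least $\delta J/2$ members of that cluster then have an error of at least half the smallest gap between levels. Thus
$$\text{a cluster of size greater than }\delta J\ \Longrightarrow\ \mathcal L\ge c. \tag{9}$$
Combining this with Theorem 2 gives the following.

**Corollary 2.** *For every $p$ there are constants $C,c>0$ and a parallel family with $K$ levels such that $\mathbb P(\mathcal L\ge c)\ge1-2^{-n}$ whenever $J\ge K$ and $n\ge Cm^3$. In particular, if $p\ge4$, the model is inconsistent as $m\to\infty$ with $J=K$ and $r=1$.*

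For one predictor, $n/m^3=Jr/m^2$, and the constant in Theorem 1 is exact.

**Theorem 3.** *Let $p=1$, $\mu_{0,x}\in[0,1]$ and $m,J\to\infty$. If $\liminf Jr/m^2>\lambda_*\psi$, there is a parallel family for which $\mathbb P(\mathcal L\ge c)\to1$ for some $c>0$.*

*Proof.* Choose $\lambda_1<\liminf N/m^2$ and $\psi'>\psi$ with $\lambda_1/\psi'>\lambda_*$. Some $k$ and $g^*$ violate (2) with $\lambda=\lambda_1/\psi'$. Rescaling $g^*$ to have mass $k$ can only increase the violation, so we may assume that its mass is $k$ and
$$\sum_{t=1}^k\log g^*(t)-\frac{\psi'}{2\lambda_1}\sum_i\sigma_i^{-2}=k\gamma_0>0.$$

Let $I\subset[0,1]$ be a closed interval with $0<|I|<1$ on which $\psi+\kappa(x-\mu_{0,x})^2<\psi'$. Cover all but boundedly many grid points of $I$ by at most $m|I|/k$ disjoint runs of $k$ consecutive points. On each run place a translate of $x\mapsto g^*(mx)$ that takes the values $g^*(1),\dots,g^*(k)$ there. Each translate has mass $k/m$. Add a fixed finite mixture of mass $1-|I|$ that is at least $e^{-\epsilon}$ on $[0,1]\setminus I$. Multiply the result by $\varphi_1(y)$.

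This is a bivariate Gaussian mixture with $O(m)$ components and mass at most one. Apply (A.4) to neighborhoods of radius $n^{-3}$ of their parameters, in the coordinates $(\mu,\Sigma^{-1})$. Within each neighborhood the component density changes by a factor $1+o(1)$, uniformly on compact sets. For large $m$, the $H_0$-mass of a neighborhood is at least $n^{-C}\exp\{-\psi'm^2/(2\sigma_i^2)\}$ for a copy of the $i$th component of $g^*$, and at least $n^{-C}$ for a fixed component.

Since $N/m^2\ge\lambda_1$, the log likelihood of the predictors in each run exceeds these exponential costs by at least $Nk\gamma_0$. Put all curves in one cluster, and note that $J+m\log n=o(n)$. Uniformly over outcomes in any fixed bounded interval,
$$\log M_n(y)\ge\sum_l\log\varphi_1(y_l)+n\{|I|\gamma_0-\epsilon+\log(1-2\epsilon)-o(1)\}.$$
For small $\epsilon$ the term in braces eventually exceeds some $2\gamma>0$.

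Choose $h\le e^{\gamma/2}\varphi_1$ by tapering the normal density. Choose $a_0\in(0,1)$ such that $h(y-a)\le e^\gamma\varphi_1(y)$ for all $y$ and all $0\le a\le a_0$. For every parallel family with levels in $[0,a_0]$, (1) then gives $\mathbb P\le e^{-\gamma n}Q$.

Take $\delta_1$ from Theorem 2 with $\epsilon=1/2$, and let $\delta=\delta_1\min(1,\psi)$. Neither depends on $K$. Consider the event that all clusters have size at most $\delta J$. If $n\ge m^3/\delta_1$, it has probability at most $2^{-n}$. Otherwise every cluster in this event has $n_S/m^3\le\psi$, so Proposition 2(a) bounds its probability by $e^{-\gamma n+o(n)}$. Take $K\ge4/\delta$ and apply (9). $\square$

**4.3. Return to the prior.** Let $p=1$, and define
$$f_\emptyset(x)=\mu_{0,y}+\frac{\Psi_{xy}}{\Psi_{xx}}(x-\mu_{0,x}),\qquad \mathcal D_n=\Big\{x\in[0,1]:\operatorname{dist}(x,\mathcal G)\ge\frac{\log n}{\sqrt N}\Big\}.$$
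The line $f_\emptyset$ is the estimate that the model gives before seeing any data.

**Theorem 4.** *Let $p=1$ and assume (A). Suppose that $n\to\infty$ and $Jr/(m^2\log^2n)\to\infty$; neither $m$ nor $J$ is required to grow. Then $|\mathcal D_n|\to1$ and, for any sequence of curves $j=j_n$,*
$$\sup_{x\in\mathcal D_n}|\hat f_j(x)-f_\emptyset(x)|\to0\quad\text{in probability}.$$
*Moreover, the posterior draw $f_j$ can be coupled with a draw $f'$ from the prior, independent of the data, so that $f_j(x_n)-f'(x_n)\to0$ in probability for every sequence $x_n\in\mathcal D_n$.*

*Proof.* The complement of $\mathcal D_n$ has length at most $2m\log n/\sqrt N\to0$. Write $\lambda=N/m^2$, and call an event *negligible* if its probability is $o(n^{-2})$.

For $a\in(0,1)$, call a block $b$ an *$a$-anchor* at $x\in\mathcal G$ if it has at least $aN$ observations at $x$ and $\sum_{l\in b}(x_l-x)^2\le1/a$. Adding observations at $x$ preserves this property. For large $n$, no block is an anchor at two points. A cluster is *$a$-anchored* if it has an $a$-anchor at every grid point.

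*Step 1: large clusters are anchored.* We show that for each $\delta>0$ there is $a$ such that, outside a negligible event, every cluster larger than $\delta J$ is $a$-anchored.

Fix $x\in\mathcal G$ and put $v_b=\{1+\sum_{l\in b}(x_l-x)^2\}/|b|$. The form of the Student density and (A.1) give $t_b^x(x)\le Cv_b^{-1/2}$. Consider a collection of disjoint blocks with no $a$-anchor at $x$.

A block with at least half of its observations at $x$ has $1/v_b\le2aN$, and these blocks have total size at most $2N$. In any other block, Markov's inequality shows that at least a quarter of the observations satisfy $0<|x_l-x|\le2\sqrt{v_b}$. For such a block,
$$|b|v_b^{-1/2}\le8\sum_{l\in b,\ x_l\ne x}|x_l-x|^{-1}.$$
Hence, for large $n$,
$$\beta t^x_\emptyset(x)+\sum_b|b|\,t_b^x(x)\le C\{\sqrt a\,N^{3/2}+Nm(1+\log m)\}\le2C\sqrt a\,N^{3/2}. \tag{10}$$

Fix $S$ with $|S|>\delta J$, and let $D$ be its set of observations at $x$. Write $Z(A)$ for the sum of $\prod_bW(b)$ over partitions of $A$, and $Z_0$ for the part of $Z(A_S)$ with no $a$-anchor at $x$. By (4),
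$$Z(A_S)\ge Z(A_S\setminus D)\{c(\delta N)^{3/2}\}^{|D|},$$
and the right side does not involve the outcomes in $D$.

Build each partition in $Z_0$ by inserting the observations of $D$ one at a time, using (A.3). No intermediate partition has an anchor at $x$. Integrate the outcomes in $D$ in reverse order of insertion, and use (A) and (10). The expectation of $Z_0$ over these outcomes is at most $Z(A_S\setminus D)(C\sqrt aN^{3/2})^{|D|}$. Therefore, for small $a$,
$$\mathbb E\{Z_0/Z(A_S)\}\le(C\sqrt a\,\delta^{-3/2})^{|D|}\le e^{-3N}.$$
A union bound over at most $2^Jm$ pairs $(S,x)$ gives $e^{-N}$. This is negligible because $n\le N^2$.

*Step 2: anchors attract observations.* By (A) and Hoeffding's inequality, outside a negligible set of data, no interval of length $a/(8B)$ contains $aN/2$ of the outcomes at any one grid point. We restrict attention to such data.

Let $b$ be an $a$-anchor at $x$. Then $aN\le|b|\le N+m^2/a\le2N$ and $|\Psi_b|\le CN$. Put $q(z)=(z-\mu_b)'\Psi_b^{-1}(z-\mu_b)$. By (A.1), $\sum_{l\in b}q(z_l)\le2$. At least $aN/2$ observations at $x$ therefore have $q\le4/(aN)$, and two of their outcomes are at least $a/(8B)$ apart. Since $\sqrt{q(x,\cdot)}$ is the norm of an affine function, $q(x,y)\le C/N$ for all $|y|\le B$. Thus
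$$|b|\,t_b(x,y)\ge c|b|^2|\Psi_b|^{-1/2}\{1+q(x,y)\}^{-(\nu+|b|+1)/2}\ge c_aN^{3/2}. \tag{11}$$
By (A.3), adding any $k$ observations to anchors at their grid points multiplies $\prod_bW(b)$ by at least $(c_aN^{3/2})^k$.

*Step 3: curve $j$ lies in a large cluster.* By Theorem 2 and Step 1, there are $\delta_0$ and $a_0$ such that, outside a negligible event, some cluster larger than $\delta_0J$ is $a_0$-anchored.

Fix $S\ni j$ of size $s\le\delta_0J$. Fix also a configuration of clusters and blocks for the other curves that contains such a large cluster. Keeping $S$ as a separate cluster multiplies the posterior weight of this configuration by $\alpha(s-1)!\,M(A_S)$. Merging $S$ into the large cluster, with its observations placed in anchors, multiplies the weight by at least
$$(\delta_0J)^s\{cN^{3/2}/(\beta+n)\}^{n_S}\ge J^s(c'\sqrt\lambda)^{n_S}.$$
Different configurations give different merged configurations. The ratio of the two factors therefore bounds the posterior probability that $S$ is a cluster and such a large cluster exists.

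By (A) and (8), $\mathbb E M(A_S)\le\{C\max(1,s\lambda/J)\}^{n_S/2}$. There are at most $J^{s-1}/(s-1)!$ choices of $S$. Let $S_j$ be the cluster of curve $j$, and put $k=srm$, so that $s/J=k/n$ and $n/J\le k$. For $\delta\le\delta_0$ we obtain
$$n\,\mathbb E\big[n_{S_j};\,|S_j|\le\delta J\big]\le\sum_{1\le k\le\delta n}k^2\{C\max(1/\lambda,\,k/n)\}^{k/2}+o(1). \tag{12}$$
Fix $\delta$ with $C\delta<1$. The right side then tends to zero by dominated convergence.

*Step 4: anchored clusters have no diffuse blocks.* Take $a$ from Step 1 for this $\delta$. Call $b$ *diffuse* if $|b|/\Psi_{b,xx}\le a'N$, where $a'$ is small enough that $a$-anchors are not diffuse. This property depends only on the predictors.

Fix a diffuse set $b$ of $k$ observations. Dissolving it into the anchors of its cluster is an injective map on configurations. By (11), the posterior probability that $b$ is a block of an $a$-anchored cluster is at most $W(b)/(c_aN^{3/2})^k$. Also $\mathbb E W(b)\le B^kW^x(b)$.

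Given the predictors in $b$, the conjugate posterior mean of $\Sigma_{xx}^{-1}$ is $(\nu-1+k)/\Psi_{b,xx}\le C\min(k,a'N)$. By Markov's inequality,
$$W^x(b)\le2\beta(k-1)!\int_{\Sigma_{xx}^{-1}\le2C\min(k,a'N)}\prod_{l\in b}\phi_\theta^x(x_l)\,H_0(d\theta).$$
Summed over all sets of size $k$, the product is at most $\{\sum_l\phi^x_\theta(x_l)\}^k/k!$, and $\sum_l\phi^x_\theta(x_l)\le N(m+\Sigma_{xx}^{-1/2})$. Hence the expected sum of $|b|^2$ over diffuse blocks of $a$-anchored clusters is at most
$$2\beta\sum_{k\ge1}k\,\big[C\{\lambda^{-1/2}+\min(k/N,a')^{1/2}\}\big]^k+o(1). \tag{13}$$
Here $C$ does not depend on $a'$. For small $a'$, (13) tends to zero by dominated convergence.

*Step 5: conclusion.* Given the data, clusters and blocks,
$$H_j=\omega_0H'+\sum_{b\subset A_{S_j}}\omega_b\delta_{\theta_b},$$
where the weights are Dirichlet with parameters $\beta$ and $|b|$, and $H'\sim\mathrm{DP}(\beta H_0)$ is independent of everything else. The occupied blocks contribute to the posterior means of $g_j(x)$ and $|u_j(x)|$ at most
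$$\Delta(x)=E\Big[\sum_{b\subset A_{S_j}}\frac{|b|}{\beta+n_{S_j}}\int(1+|y|)\,t_b(x,y)\,dy\ \Big|\ \text{data}\Big].$$
Under $t_b$, the conditional law of $y$ given $x\in[0,1]$ has location $O(\sqrt{|b|})$ and bounded scale. The integral is thus at most $C\sqrt{|b|}\,t_b^x(x)\le C|b|$.

The sum in $\Delta$ is therefore at most $Cn_{S_j}$. By (12), small clusters and negligible events contribute $o(1/n)$ to $\mathbb E\sup_x\Delta(x)$. By (13), so do the diffuse blocks of large anchored clusters.

A block that is not diffuse has $|b|>a'\psi N$, and $\mu_{b,x}$ is within $(a'N)^{-1/2}$ of a grid point. For $x\in\mathcal D_n$ it follows that
$$t_b^x(x)\le C\sqrt{|b|}\,\big(1+c\log^2n/|b|\big)^{-|b|/2}\le C\sqrt n\,e^{-c'\log^2n}.$$
Altogether, $\mathbb E\sup_{\mathcal D_n}\Delta=o(1/n)$.

The term $\omega_0H'$ contributes $E(\omega_0\mid\text{data})\,t_\emptyset$ to the posterior mean density, with a coefficient of at least $\beta/(\beta+n)$. The density $t_\emptyset^x$ is bounded below on $[0,1]$, and $t_\emptyset$ has regression function $f_\emptyset$. This proves the first assertion.

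For the second, let $f'=u'/g'$ be the regression function of $H'$. The quantities $1/(n\omega_0)$, $1/g'(x_n)$ and $u'(x_n)$ are bounded in probability. By Markov's inequality, the occupied blocks contribute $o_{\mathbb P}(1/n)$ to $g_j(x_n)$ and $u_j(x_n)$. Hence $f_j(x_n)-f'(x_n)\to0$ in probability. $\square$

*Remark 2.* Take $r=1$ and $m\to\infty$, and assume (A) and (B). By Theorem 1, any one curve analyzed alone is estimated consistently. By Theorem 4, analyzing it together with $J\gg m^2\log^2m$ curves makes its estimate converge to the prior line, even when all the curves are identical.

## 5. AN ILLUSTRATION: TEMPERATURE PROFILES

RDG analyze 87 ocean temperature profiles, mostly measured at depths 10 m apart. For an idealized common grid with spacing $d_0$, the threshold of Theorems 1 and 3 reads $Jr\,d_0^2=\lambda_*\nu_0\Sigma_{0,xx}$. With $J=87$, $r=1$ and $\nu_0=3$, it corresponds to a prior scale $\Sigma_{0,xx}^{1/2}$ of about 13 m.

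In that analysis the hyperparameters are not fixed. The mean $\mu_0$ has a normal prior, $\kappa$, $\alpha$ and $\beta$ have gamma priors, and $\Psi$ has a Wishart prior with $\gamma$ degrees of freedom. These priors allow $\psi$ to approach zero, and the phenomenon of Fernández and Steel (1999) then appears in finite samples.

**Proposition 3.** *Let $p=1$ and use these hyperpriors. If $k\ge\nu+\gamma+1$ observations share a predictor value $x$, the marginal likelihood is infinite.*

*Proof.* For $t=2^{-1},2^{-2},\dots$, consider the disjoint regions
$$t<\Psi_{xx}\le2t,\quad|\Psi_{xy}|\le\sqrt t/2,\quad|\mu_{0,x}-x|\le\sqrt t,\quad|\mu_{0,y}|\le1,\quad\Psi_{yy},\kappa,\alpha,\beta\in[1,2].$$
In each, $|\Psi|$ is of order $t$, and the prior mass is at least $ct^{(\gamma+1)/2}$. Constants in this proof may depend on the data.

Put all curves in one cluster, the tied observations in one block, and any others in a second block. By (A.1) and (A.2), the two blocks have weights at least $ct^{-k/2}$ and $ct^{\nu/2}$. Each region thus contributes at least $ct^{(\gamma+1+\nu-k)/2}\ge c$, and the sum diverges. $\square$

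RDG take $\nu=\gamma=3$, so seven measurements at exactly the same depth, over all profiles, would make the posterior improper. We have not examined their data for such ties.

## 6. DISCUSSION

On a grid, the likelihood of the predictors in a joint mixture is harmless when $n/m^3$ is small, and it dictates the clustering when $n/m^3$ is large. Without replication, the order of the number of functions that can safely be pooled is $m^2$ for one predictor, $m$ for two, and a constant for three. Corollary 1 removes this limit by tying the prior scale to the design.

Several questions remain. The constant $\lambda_*$ is characterized by (2) and located to within half a percent, but we have no closed form for it. For $p\ge2$ we have determined the order of the threshold and not its constant. For a single curve, our results leave a gap between $r$ of order $m^2$ and $r\gg m^2\log^2m$. The return to the prior is proved only for one predictor, and Theorems 1 to 4 concern bounded outcomes.

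## APPENDIX A. NOTATION

**A.1. Conjugate formulas.** Let $d=p+1$. For a set $b$ of $k$ observations, put $\mu_b=(\kappa\mu_0+\sum_{l\in b}z_l)/(\kappa+k)$. The matrix $\Psi_b$ is defined by the following identity, valid for every $z$:
$$\Psi_b+(\kappa+k)(z-\mu_b)(z-\mu_b)'=\Psi+\kappa(z-\mu_0)(z-\mu_0)'+\sum_{l\in b}(z-z_l)(z-z_l)'. \tag{A.1}$$
Given that $b$ is a block, its parameter is normal-inverse-Wishart with parameters $(\mu_b,\kappa+k,\nu+k,\Psi_b)$. Its weight $W(b)=\beta(k-1)!\int\prod_{l\in b}\phi_\theta(z_l)H_0(d\theta)$ equals
$$W(b)=\frac{\beta(k-1)!}{\pi^{kd/2}}\Big(\frac\kappa{\kappa+k}\Big)^{d/2}\frac{\Gamma_d\{(\nu+k)/2\}}{\Gamma_d(\nu/2)}\frac{|\Psi|^{\nu/2}}{|\Psi_b|^{(\nu+k)/2}}. \tag{A.2}$$
The predictive density $t_b$ is Student with $\nu+k-p$ degrees of freedom, location $\mu_b$ and scale matrix $(\kappa+k+1)\Psi_b/\{(\kappa+k)(\nu+k-p)\}$. Its marginal $t_b^x$ depends only on the predictors in $b$. We have
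$$W(b\cup\{l\})=|b|\,t_b(z_l)\,W(b),\qquad W(\{l\})=\beta\,t_\emptyset(z_l). \tag{A.3}$$
The marginal likelihood $M(A)$ is the sum of $\prod_bW(b)/\beta^{(|A|)}$ over partitions of $A$. The posterior probability of a configuration of clusters and blocks is proportional to
$$\prod_S\frac{\alpha(|S|-1)!}{\beta^{(n_S)}}\prod_{b\subset A_S}W(b).$$

**A.2. Prior mass.** In the stick-breaking representation (Sethuraman, 1994), the first $K$ weights $\pi_1,\dots,\pi_K$ have joint density at least $\beta^K(1-\sum_i\pi_i)^{\beta-1}$. Let $w_i>0$ have sum at most one, let $U_i$ be sets of parameters, and let $0<\epsilon<1/2$. The probability that the $i$th atom lies in $U_i$ and has weight in $[(1-2\epsilon)w_i,(1-\epsilon)w_i]$ for all $i\le K$ is then at least
$$\min(1,\epsilon^{\beta-1})\prod_{i=1}^K\beta\epsilon w_iH_0(U_i). \tag{A.4}$$
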